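\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{The Optimal Heterogeneity Exponent of Coordinated Sampling\\ in Large-Cohort Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In federated learning, each of $L$ agents estimates its gradient from a weighted mini-batch of $B$ data points. When the agents sample independently, the worst-case variance of the average is of order $1/L$ under any importance sampling probabilities, even for identical datasets. We determine how much can be gained from a shared random seed, with no exchange of information about the data. Fix $B\ge1$ and $d\ge2$. Suppose the data lie in $[0,1]^d$, the gradient of a common loss is bounded and Lipschitz in the data, and the datasets are within a small root-mean-square Wasserstein distance $\xi$ of an unknown distribution. For known $\xi$ and $L\ge\xi^{-(d+2)}$, the minimax variance over all locally unbiased schemes with real weights is $\xi^{\alpha_B}/L$, up to powers of $\log(1/\xi)$, where
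\[
\alpha_B=2-\frac{2}{2^{B+1}-1}=\frac43,\ \frac{12}{7},\ \frac{28}{15},\ \dots
\]
The scheme that attains this rate uses no gradient information to choose its samples. The lower bound holds even when all gradients are known.
\end{abstract}

\noindent\textbf{Keywords:} federated learning, importance sampling, correlated sampling, Wasserstein distance, heterogeneous agents

\section{Introduction and Related Material}

Stochastic gradient methods replace a sum over the data by a weighted sum over a few points, and the variance of this estimate governs their steady-state error. Importance sampling lowers the variance by adjusting how often each point is used \cite{needell,zhao}. Federated learning \cite{mcmahan} samples twice, first a cohort of agents and then data within each agent. Rizk, Vlaski and Sayed \cite{rizk,rizkJ} derived optimized inclusion probabilities for both levels; see also \cite{chen} for the agent level. In their scheme the selected agents draw their mini-batches independently. The server, however, only uses the average of the estimates, so it would be better if the errors of different agents cancelled. We ask how far this can be arranged among agents who know nothing about each other's data.

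Let $D_k$ be the empirical distribution of the data of agent $k$, a finitely supported probability measure on $[0,1]^d$. We write $Dg=\int g\,dD$, where $g(x)=\nabla_wQ(w;x)\in\mathbb{R}^M$ is the gradient of the loss at the current model. A \emph{sampling scheme} for a cohort of $L$ agents consists of a random seed $\omega$, independent of the data, and rules $X_k(D,\omega)$. Each rule returns a signed measure carried by at most $B$ points of the support of $D$, and
\begin{equation}\label{eq:unb}
\E X_k(D,\omega)=D\qquad\text{for every dataset }D.
\end{equation}
Private randomness is included in $\omega$. Mini-batches weighted by inverse inclusion probabilities, as in \cite{rizk}, are a special case. The \emph{gradient noise} is
\begin{equation}
\bm s=\frac1L\sum_{k=1}^L\big(X_k(D_k,\omega)-D_k\big)g .
\end{equation}
Let $\mathcal V_B(\xi,L)$ be the infimum over schemes of the worst-case value of $\E\|\bm s\|^2$. The worst case is over all $M$, all $1$-Lipschitz $g$ with $\|g\|\le1$, and all datasets with $\frac1L\sum_kW_2^2(D_k,\bar D)\le\xi^2$ for some distribution $\bar D$. Here $W_2$ is the quadratic Wasserstein distance. For $d\ge2$, $L\ge2$ and $0<\xi\le\xi_0$, we prove
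\begin{equation}\label{eq:main}
c\,\frac{\xi^{\alpha_B}}{L}\;\le\;\mathcal V_B(\xi,L)\;\le\;C\log^C(1/\xi)\,\frac{\xi^{\alpha_B}+L^{-2/(d+2)}}{L},
\qquad \alpha_B=2-\frac2{2^{B+1}-1}.
\end{equation}
Throughout, $c$, $C$ and $\xi_0$ denote positive constants that depend only on $d$ and $B$. The two bounds agree up to logarithms when $L\ge\xi^{-(d+2)}$.

Two benchmarks, verified in Section~\ref{sec:practical}, put \eqref{eq:main} in context. Independent sampling has worst-case variance at least $c/L$, whatever probabilities are used. If $\bar D$ is public, a large cohort can reach $O(\xi^2/L)$. Relative to this last rate, not knowing $\bar D$ costs the factor $\xi^{-2/(2^{B+1}-1)}$. Each extra point in the mini-batch roughly takes a square root of this factor, and no fixed mini-batch size removes it.

Shared randomness has been used to cancel \emph{compression} errors. Correlated quantization \cite{suresh} and permutation compressors \cite{szlendak} have errors that shrink with the spread of the agents' vectors. They use a grid or a coordinate system common to all agents, whereas our agents must choose among their own, possibly disjoint, data points. The closest mathematical work is on correlated sampling \cite{kt,charikar,bavarian}, where one unweighted point is drawn from every distribution so that nearby distributions give nearby points. Li and Anantharam \cite{li} showed that, for the cost $\|x-x'\|^q$ on $\mathbb{R}^d$, this can be done within a constant factor of optimal transport exactly when $d=1$ or $q<1$. Theorems~\ref{th:stab} and~\ref{th:low} give the sharp exponent for a quadratic version of that problem in which importance weights and $B$ points are allowed. We are not aware of an earlier determination of this exponent for any $B$.

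Our construction borrows hierarchical rounding from \cite{kt,charikar} and the use of Lipschitz partitions of unity from metric geometry (see \cite{leenaor}). Its last step is a leave-one-out form of classical post-stratification, related to the control variates of \cite{portier}.

\section{Algorithm Description}

The scheme has two parts. The first is a local sampler $X(D,\omega)$ whose output changes little, in mean square, when $D$ changes and the seed is kept. The second is a reweighting that turns this stability into cancellation across the cohort.

Set $\rho=(2/3)^{1/d}$ and $r_j=\rho^j$. Let $\Lambda$ be the least integer with $\rho^{(2^{B+1}-1)\Lambda}\le\xi$, and define
\[
\Lambda_i=2^i\Lambda,\qquad \eta_i=\rho^{\Lambda_i},\qquad J=\Lambda_0+\dots+\Lambda_B,\qquad u=\eta_0^{-2}.
\]
We take $\xi_0$ small enough that $\eta_0\le1/2$. Then
\begin{equation}\label{eq:par}
\eta_{i+1}=\eta_i^2,\qquad u\eta_1=1,\qquad \eta_0\cdots\eta_B=r_J\le\xi,\qquad u\xi^2\le C\xi^{\alpha_B},\qquad J\asymp\log(1/\xi).
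\end{equation}

\paragraph{Overlapping cells.} The cell of level $0$ is $[0,1]^d$. A cell $S$ of level $j$ is a box. Its children $S-$ and $S+$ are its lower and upper two-thirds in coordinate $(j\bmod d)+1$. Cells are identified by their words of signs, and those of level $j$ have sides of order $r_j$.

Let $\varphi_S(x)$ be the continuous function of that coordinate which is $0$ below the middle third of $S$, is $\pi/2$ above it, and is linear in between. A point $x$ follows a random path of cells, moving from $S$ to $S+$ with probability $\sin^2\varphi_S(x)$ and to $S-$ otherwise. Every cell on the path contains $x$. For $x\sim D$, let $D^j$ be the law of the level-$j$ cell, and let $p_S=D^{j+1}(S+)/D^j(S)$, with $0/0=0$.

\paragraph{The seed.} A \emph{node} is a word $z$ over $\{+,-,+^*,-^*\}$ of length at most $J$. Its level is its length, and its cell is obtained by erasing the stars. The seed attaches an independent uniform variable $U_z\in[0,1]$ to every node. It also contains the randomness for step 3 below.

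Given $D$, let $p=p_S$ for the cell $S$ of a node $z$ of level below $J$. Cut $[0,1]$ into four consecutive intervals of lengths
\[
p^2,\qquad p(1-p),\qquad p(1-p),\qquad (1-p)^2 .
\]
According to the interval containing $U_z$, the \emph{first} and \emph{second child} of $z$ are obtained by appending the letters
\[
(+,+^*),\qquad(+,-),\qquad(-,+),\qquad(-,-^*).
\]
Map the $i$th interval affinely and increasingly onto $[i-1,i]$, and let $y_z$ be the image of $U_z$. The \emph{gap} of $z$ is
\[
V_z=\min\{1/2,\ \operatorname{dist}(y_z,\{0,2,4\})\}.
\]
The \emph{line} of $z$ consists of $z$, its first child, the first child of that node, and so on.

As $p$ varies, the first child changes only when the gap vanishes. The sampler softens such a change by dividing the weight between both children when the gap is small. It can afford to do this only $B-1$ times.

\medskip
\noindent\hrulefill

\noindent\textbf{Algorithm 1} (Stable local sampler $X(D,\omega)$)
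\begin{enumerate}
\item Let $\Gamma$ be the smallest gap at levels below $\Lambda_0$ on the line of the root. Activate the level-$\Lambda_0$ node of this line with weight $W=\Gamma/\E\Gamma$. Set the level $j=\Lambda_0$ and the \emph{margin} $m=\Gamma/2$.
\item While $j<J$ and the number $i$ of active nodes is less than $B$, perform the following \emph{step}. For each active node $a$, let $N_a$ be the set of nodes of level below $\min(J,j+\Lambda_i)$ on the lines of the two children of $a$ and on the lines of the other active nodes. Put
\[
\Gamma_a=\min\Big\{m,\ \min_{z\in N_a}V_z\Big\}.
\]
\begin{enumerate}
\item If $V_a<\eta_i\Gamma_a$ for some $a$, \emph{split} $a$. Replace it by its first and second child, which receive the fractions $(1+\lambda)/2$ and $(1-\lambda)/2$ of its weight, where $\lambda=V_a/(\eta_i\Gamma_a)$. Set $m\leftarrow\Gamma_a-V_a/\eta_i$ and $j\leftarrow\min(J,j+\Lambda_i)$.
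\item Otherwise set $m\leftarrow\min\{m,\min_a(V_a-\eta_i\Gamma_a)\}$ and $j\leftarrow j+1$.
\end{enumerate}
In both cases, move every active node down its line to the new level $j$.
\item Move every active node down its line to level $J$. Give its weight to a data point drawn from the law of $x\sim D$ conditioned on its path reaching the cell of the node.
\end{enumerate}
\noindent\hrulefill
\medskip

At most one node can qualify in (a), because its gap must be smaller than that of every other active node. The margin never increases and is at most $1/4$. We call the part of the run with $i$ active nodes \emph{stage} $i$.

\paragraph{Coordinating the cohort.} The server announces independent seeds $\omega_1,\dots,\omega_L$. Partition $[0,1]^d$ into $n^d$ equal cubes $q$, where $n=\lceil L^{1/(d+2)}\rceil$. Agent $k$ runs Algorithm 1 on its own data with every seed, which requires no gradient evaluation. For each cube with $D_k(q)>0$ it computes
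\begin{equation}\label{eq:b}
b_{k,q}=\frac1{L-1}\sum_{l\ne k}\frac{X(D_k,\omega_l)(q)-D_k(q)}{D_k(q)} .
\end{equation}
This is the relative amount by which the other agents would oversample $q$ if they held the same data. The output $X_k$ of the agent is $X(D_k,\omega_k)$ with the weights in each cube $q$ multiplied by $1-b_{k,q}$. Gradients are evaluated only at these points, of which there are at most $B$.

\section{Algorithm Convergence}

\subsection{Modeling Conditions}

\begin{assumption}\label{as:g}
The map $g:[0,1]^d\to\mathbb{R}^M$ satisfies $\|g(x)\|\le1$ and $\|g(x)-g(x')\|\le\|x-x'\|$.
\end{assumption}

\begin{assumption}\label{as:D}
For some distribution $\bar D$, the average of $W_2^2(D_k,\bar D)$ over the agents is at most $\xi^2$, where $0<\xi\le\xi_0$.
\end{assumption}

The agents know the bound $\xi$, but not $\bar D$. In this section, $a\lesssim b$ means $a\le CJ^Cb$.

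\subsection{Properties of the Local Sampler}

Fix $D$. Address each node that can be reached from the root through first and second children by the corresponding word over $\{1,2\}$. Let $\G$ be the $\sigma$-field generated by the gaps at all addresses. In terms of addresses, steps 1 and 2 of Algorithm 1 are $\G$-measurable.

\begin{lemma}[\textbf{Law of the gaps}]\label{lem:law}
The gaps are independent, each distributed as the minimum of $1/2$ and a uniform variable. Given $\G$, the cell at an address $z$ of level $j$ has law $D^j$. Given also that cell, $U_z$ is a uniform variable conditioned only on $V_z$. The output $X(D,\omega)$ is nonnegative, has total mass $W\le J$, and has expectation $D$.
\end{lemma}

\begin{proof}
Reveal the variables $U_z$ one address at a time, level by level. Distinct addresses give distinct nodes, and the node at an address is determined by the variables of its ancestors. So each $U_z$ is uniform given the past.

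Given the past, $V_z$ has the stated law and is independent of which interval contains $U_z$. In particular, later gaps carry no information about earlier variables. Each of the two children has sign $+$ with probability $p^2+p(1-p)=p$. This proves the statements about the conditional laws.

The weights are $\G$-measurable and sum to $W$. Hence $\E[X\mid\G]=WD$ and $\E X=D$. Finally, $\E\Gamma=\int_0^{1/2}(1-t)^\Lambda dt\ge1/(2\Lambda+2)$, so $W\le\Lambda+1\le J$.
\end{proof}

Now take a second dataset $D'$ with the same seed, and mark its quantities with primes. For a node $z$, define
\[
\zeta_z=\begin{cases}
|V_z-V'_z|&\text{if the two ordered pairs of children coincide},\\
V_z+V'_z&\text{if one pair is the reverse of the other},\\
0&\text{if only the first children coincide and }V_z=V_z'=1/2,\\
1&\text{otherwise.}
\end{cases}
\]
This is symmetric in $D$ and $D'$, and
\begin{equation}\label{eq:zeta}
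|V_z-V'_z|\le\zeta_z\ \text{ always},\qquad V_z+V'_z\le\zeta_z\ \text{ if the first children differ}.
\end{equation}

\begin{lemma}[\textbf{Sensitivity of one node}]\label{lem:node}
For the node $z$ at a given $D$-address of level $j<J$,
\[
\E[\zeta_z^2\mid\G]\le C\,W_2^2(D,D')/r_j^2 .
\]
\end{lemma}

\begin{proof}
Write $H$ for the Hellinger distance, that is, the Euclidean distance between the square roots of two probability vectors. First fix the cell, with parameters $p$ and $p'$. We claim that
\begin{equation}\label{eq:hel}
\E[\zeta_z^2\mid V_z]\le C\,H^2\big((p,1-p),(p',1-p')\big).
\end{equation}
By symmetry assume $p\le1/2$, and let $h=|p-p'|$. We may assume $0<h\le1/16$. The squared distance in \eqref{eq:hel} is at least $h^2/(4(p+h))$.

For fixed $U_z$, the position $y_z$ is continuous and piecewise smooth in $p$, with derivative at most $2/(p(1-p))$ in absolute value. Also, $\zeta_z\le|y_z-y'_z|$ whenever $|y_z-y_z'|\le1/2$. Therefore $\zeta_z\le C\min(1,h/p)$ in all cases. If $U_z$ lies in the fourth interval for both parameters, then $4-y_z=(1-U_z)/(1-p)^2$ gives the better bound $\zeta_z\le Ch$.

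Given $V_z$, the first three $p$-intervals have probability at most $2p$. The event that $U_z$ lies in the fourth interval for $p$ but not for $p'$ has probability at most $2h$. It is contained in $\{V_z=1/2\}$, which has probability $1/2$. Thus
\[
\E[\zeta_z^2\mid V_z]\le C(p+h)\min(1,h^2/p^2)+Ch^2\le \frac{Ch^2}{p+h},
\]
which proves \eqref{eq:hel}.

For two points $x,x'$, adding level $j+1$ increases the Hellinger distance between their path laws by at most $\max_S|\varphi_S(x)-\varphi_S(x')|\le C\|x-x'\|/r_j$, where $S$ ranges over level $j$. We sum this geometric series and use the joint convexity of $H^2$ along an optimal coupling. The result is $H(D^j,D'^j)\le CW_2(D,D')/r_j$. By the triangle inequality,
\[
\sum_SD^j(S)\,H^2\big((p_S,1-p_S),(p'_S,1-p'_S)\big)\le2H^2(D^{j+1},D'^{j+1})+2H^2(D^j,D'^j).
\]
Averaging \eqref{eq:hel} over the cell, by Lemma~\ref{lem:law}, finishes the proof.
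\end{proof}

\begin{lemma}[\textbf{Frequency of near ties}]\label{lem:ties}
Stage $i\le B$ is reached with probability $\lesssim u\eta_i$. For $i<B$, every level $j$ and every $t>0$,
\begin{equation}\label{eq:ties}
\Pp\big(\text{a step of stage $i$ occurs at level $j$, and }\max(V_a,\eta_i\Gamma_a)\le t\text{ for some active }a\big)\lesssim ut^2 .
\end{equation}
\end{lemma}

\begin{proof}
When a stage begins, the run has read only gaps at earlier levels. Condition on this history for a stage $i<B$. The gaps at and below the active nodes are then fresh. Continue rule (b) along the active lines as if no split occurred, replacing $V_a-\eta_i\Gamma_a$ by its positive part. This defines $m$ and $\Gamma_a$ at all later levels, and it agrees with the run until the next split.

Let $a$ be a node on an active line. Before the level of $a$, the gap $V_a$ affects the margin only through terms $\eta_i\Gamma_{a'}$. By induction over these levels, $\Gamma_a$ is a $1$-Lipschitz function of $V_a$. So $V_a-\eta_i\Gamma_a$ increases with $V_a$ at rate at least $1/2$, and it exceeds $1/4$ when $V_a=1/2$. Consequently,
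\begin{equation}\label{eq:dens}
\Pp(V_a-\eta_i\Gamma_a\in I\mid\text{all other gaps})\le2|I|\qquad\text{for every interval }I\subset(-\infty,1/4].
\end{equation}

We show by induction on $i$ that, for all $y>0$,
\begin{equation}\label{eq:start}
\Pp(\text{stage $i$ is reached with initial margin}\le y)\lesssim u\eta_i\,y .
\end{equation}
Taking $y=1$ gives the first claim of the lemma. For $i=1$, \eqref{eq:start} is a union bound over $\Lambda_0$ gaps, since $u\eta_1=1$. To enter stage $i+1$ with margin at most $y$, one of at most $BJ$ nodes must satisfy $-\eta_iy\le V_a-\eta_i\Gamma_a<0$. By \eqref{eq:dens}, this has conditional probability at most $2BJ\eta_iy$. Since $\eta_i^2=\eta_{i+1}$, the induction is complete.

At a step that actually occurs, $\Gamma_a\le y$ requires one of the following:
\begin{itemize}
\item the initial margin of the stage is at most $y$;
\item $V_z\le y$ for some $z\in N_a$;
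\item $0\le V_{a'}-\eta_i\Gamma_{a'}\le y$ for an active node $a'$ of an earlier step of the stage.
\end{itemize}
There are at most $CJ$ events of the last two kinds. Each has probability at most $Cy$ given $V_a$, by \eqref{eq:dens} and because $a\notin N_a$. Hence the conditional probability that the step occurs with $V_a\le t$ and $\Gamma_a\le y$ is at most
\[
2t\big(\one\{\text{initial margin}\le y\}+CJy\big).
\]
Take $y=t/\eta_i$ and average over the history using \eqref{eq:start}.
\end{proof}

\subsection{Main Convergence Result}

\begin{theorem}[\textbf{Mean-square stability of the local sampler}]\label{th:stab}
Let $0<\xi\le\xi_0$. Under Assumption~\ref{as:g}, for all datasets $D$ and $D'$,
\[
\E\|X(D,\omega)g-X(D',\omega)g\|^2\lesssim u\,\big(W_2^2(D,D')+\xi^2\big).
\]
\end{theorem}

\begin{proof}
Put $\Delta=\max\{W_2(D,D'),\xi\}$. Let $X^\ell$ be the vector of weights carried by the level-$\ell$ ancestors of the final active nodes. It depends only on step 1 and on the steps at levels below $\ell$. Telescoping $g$ over the centers of the cells along each path gives
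\begin{equation}\label{eq:tele}
\|X(D,\omega)g-X(D',\omega)g\|\le C\sum_{\ell=0}^Jr_\ell\|X^\ell-X'^\ell\|_1+CJr_J .
\end{equation}
Since $r_J\le\xi$, it suffices to fix $\ell$ and prove that $r_\ell^2\,\E\|X^\ell-X'^\ell\|_1^2\lesssim u\Delta^2$.

\emph{An error budget.} Attach a number $e$ to the run on $D$. It starts at $e_0$, the largest $\zeta_z$ among the nodes read in step 1. At the beginning of each step of stage $i$, raise $e$ if necessary so that
\begin{equation}\label{eq:budget}
e\ge2\zeta_a\quad\text{and}\quad e\ge2\eta_i\zeta_z\qquad\text{for all active $a$ and all }z\in N_a.
\end{equation}
After a split, divide $e$ by $\eta_i$.

Let $R$ be the largest value of $e/\max(V_a,\eta_i\Gamma_a)$ over all steps at levels below $\ell$ and all active $a$, with $R=0$ if there is no such step. Define $e'$ and $R'$ in the same way for the run on $D'$. Let $T$ be the event that the run on $D$ reaches stage $B$ and then, in step 3, meets a node $z$ of level below $\ell$ with $V_z\le\zeta_z$. We claim that
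\begin{equation}\label{eq:det}
\|X^\ell-X'^\ell\|_1\le CJ\big(e_0+\min(1,R)+\min(1,R')+\one_T\big).
\end{equation}

\emph{Proof of \eqref{eq:det}.} The $D$-line and the $D'$-line of a node agree until the first children differ, and at that point both gaps are at most $\zeta$. By \eqref{eq:zeta}, the smallest gaps on the two lines, up to any given level, therefore differ by at most the largest $\zeta$ on their common part. In particular $|W-W'|\le2Je_0$. If the lines of the root separate during step 1, then $W,W'\le2Je_0$ and \eqref{eq:det} holds. So assume that they do not separate, that $R,R'<1$, and that $T$ fails.

At any step of either run at a level below $\ell$, \eqref{eq:zeta} and \eqref{eq:budget} then give two facts.
\begin{enumerate}
\item[(i)] If an active node $a$ is not split, then $V_a>e\ge\zeta_a$. Its first child is thus the same for both datasets.
\item[(ii)] If $a$ is split, then $\eta_i\Gamma_a>e$. Every $z\in N_a$ thus has $V_z>\zeta_z$, and has the same first child for both datasets. Moreover $m>e$. As $m$ never increases and $e$ never decreases, a run with $m\le e$ makes no further split before level $\ell$.
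\end{enumerate}

Call the runs \emph{aligned} if they have the same level, the same active nodes, and $|m-m'|\le\min(e,e')$. They are aligned after step 1. Consider an aligned step at a level below $\ell$.

Every active $a$ has $\zeta_a<1$. If its unordered pairs of children differ, then $V_a=V'_a=1/2$. In that case $a$ is split in neither run, and its term in rule (b) exceeds $1/4$ and has no effect. For every other active $a$, the observation about lines gives $\eta_i|\Gamma_a-\Gamma'_a|\le e/2$, and likewise with $e'$. Hence
\begin{equation}\label{eq:margin}
\big|(V_a-\eta_i\Gamma_a)-(V'_a-\eta_i\Gamma'_a)\big|\le\min(e,e').
\end{equation}

The runs cannot split different nodes $a$ and $b$. Indeed, $V_a<\eta_iV_b$ and $V'_b<\eta_iV'_a$ would give
\[
V_b\le V_b'+e/2\le\eta_i(V_a+e/2)+e/2\le V_b/4+3e/4,
\]
contrary to (i). Three cases remain.

If neither run splits, they stay aligned by (i) and \eqref{eq:margin}.

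If both split $a$, they stay aligned by (ii) and \eqref{eq:margin}. The first $D$-child receives the fractions $(1+\lambda)/2$ and $(1+\sigma\lambda')/2$, where $\sigma=-1$ if the pair is reversed and $\sigma=1$ otherwise. We have
\[
|\lambda-\sigma\lambda'|\le\frac{|V_a-\sigma V'_a|+\lambda'\eta_i|\Gamma_a-\Gamma'_a|}{\eta_i\Gamma_a}\le\frac e{\eta_i\Gamma_a}\le R .
\]

Suppose only one run splits $a$, say the run on $D$. By \eqref{eq:margin}, $0<\eta_i\Gamma_a-V_a\le e$ and $0\le V_a'-\eta_i\Gamma'_a\le e'$. The second child thus receives a fraction at most $R/2$, and after the step $m\le e$ and $m'\le e'$. By (ii), neither run splits again before level $\ell$. The run on $D'$ has fewer than $B$ active nodes, so it performs a step at each remaining level. By (i), its lines coincide with the $D$-lines up to level $\ell$. The only new discrepancy is the weight moved to the second child.

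Finally, if the runs reach stage $B$ aligned, their lines agree up to level $\ell$ because $T$ fails. Each split increased the $\ell_1$ distance between the normalized weight vectors by at most $\max(R,R')$. There are fewer than $B$ splits and $W,W'\le J$, so \eqref{eq:det} follows.

\emph{Taking expectations.} Lemma~\ref{lem:node} gives $\E e_0^2\lesssim\Delta^2/\eta_0^2=u\Delta^2$.

At a step at level $j$, the budget $e$ is the maximum of at most $CJ^2$ multiples of variables $\zeta_z$, with $\G$-measurable addresses and coefficients. Each multiple has conditional second moment at most $C\Delta^2/r_j^2$. This holds when the term is inserted, by Lemma~\ref{lem:node} and $\eta_i/r_{j+\Lambda_i}=1/r_j$. It is preserved, because a division by $\eta_i$ comes with a descent of $\Lambda_i$ levels or ends the steps. So at every step below level $\ell$ we have $\E[e^2\mid\G]\le\epsilon^2$, where $\epsilon=CJ\Delta/r_\ell\ge\xi$.

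Let $Z$ be the smallest value of $\max(V_a,\eta_i\Gamma_a)$ at the step of a given stage and level, with $Z=\infty$ if there is no such step. By \eqref{eq:ties},
\[
\E\min(1,\epsilon^2/Z^2)=\int_0^1\Pp(Z<\epsilon/\sqrt x)\,dx\lesssim\int_0^1\min(1,u\epsilon^2/x)\,dx\lesssim u\epsilon^2 ,
\]
where the last bound uses $\log(1/\xi)\le CJ$. Summing over stages and levels gives $\E\min(1,R^2)\lesssim u\Delta^2/r_\ell^2$. The same holds for $R'$ by symmetry.

The event $T$ is empty unless $\ell>\Lambda_0+\dots+\Lambda_{B-1}$, in which case $r_\ell\le\eta_0\cdots\eta_{B-1}$. For each node $z$ in its definition, Lemma~\ref{lem:node} gives
\[
\Pp(V_z\le\zeta_z\mid\G)\le\min\{1,\ C\Delta^2/(r_\ell V_z)^2\}.
\]
The gap $V_z$ is fresh at the start of stage $B$, and the right side integrates to at most $C\Delta/r_\ell$. By Lemma~\ref{lem:ties} and \eqref{eq:par},
\[
r_\ell^2\,\Pp(T)\lesssim u\eta_B\,r_\ell\Delta\le u\,\eta_0\cdots\eta_B\,\Delta\le u\Delta^2 .
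\]
Substituting these bounds in \eqref{eq:det} completes the proof.
\end{proof}

The choice $\eta_{i+1}=\eta_i^2$ makes all stages equally costly. Stage $i$ occurs with probability at most about $u\eta_i$, and its transitions have steepness $1/\eta_i$. The changes that can no longer be softened are rare and occur only at small scales.

\begin{theorem}[\textbf{Variance of the gradient noise under coordinated sampling}]\label{th:up}
For $L\ge2$, the scheme of Section 2 satisfies \eqref{eq:unb}. Under Assumptions~\ref{as:g} and~\ref{as:D},
\[
\E\|\bm s\|^2\le\sigma^2:=C\log^C(1/\xi)\,\frac{\xi^{\alpha_B}+L^{-2/(d+2)}}{L}.
\]
\end{theorem}

\begin{proof}
The variables $b_{k,q}$ have mean zero and are independent of $\omega_k$, which gives \eqref{eq:unb}.

Let $Z_{k,l}=X(D_k,\omega_l)-D_k$. On each cube with $D_k(q)>0$, let $\bar g_k$ be the $D_k$-average of $g$ over $q$. Expanding the definition of $X_k$ gives
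\begin{equation}\label{eq:dec}
L\bm s=\sum_{l=1}^L\frac1{L-1}\sum_{k\ne l}\Big[(Z_{l,l}-Z_{k,l})g+Z_{k,l}(g-\bar g_k)\Big]-\frac1{L-1}\sum_{k\ne l}Y_{k,l},
\end{equation}
where the last sum is over ordered pairs and
\[
Y_{k,l}=\sum_q\frac{Z_{k,l}(q)\,Z_{k,k}(g\one_q)}{D_k(q)} .
\]
Let $\Theta$ be the average of $\E\|X(D_k,\omega)g-X(D_l,\omega)g\|^2$ over $k\ne l$, and let $\bar W$ bound the total mass of $X$. The $L$ terms of the first sum in \eqref{eq:dec} are independent and centered. Also $\|g-\bar g_k\|\le\sqrt d/n$ on the support of $D_k$. That sum therefore has second moment at most $2L(\Theta+\bar W^2d/n^2)$.

The variable $Y_{k,l}$ is obtained by centering
\[
\sum_q\frac{X(D_k,\omega_l)(q)\,X(D_k,\omega_k)(g\one_q)}{D_k(q)}
\]
in each of its two seeds. This sum has at most $B$ nonzero terms, and $\E X(D_k,\omega)(q)^2\le\bar WD_k(q)$. Hence $\E\|Y_{k,l}\|^2\le B\bar W^2n^d$. By the double centering, $Y_{k,l}$ is orthogonal to the first sum, and to $Y_{k',l'}$ unless $\{k',l'\}=\{k,l\}$. The last term of \eqref{eq:dec} thus has second moment at most $4B\bar W^2n^d$. With our choice of $n$,
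\begin{equation}\label{eq:wrap}
\E\|\bm s\|^2\le\frac{2\Theta+C\bar W^2L^{-2/(d+2)}}{L}.
\end{equation}

Here $\bar W=J$. The average of $W_2^2(D_k,D_l)$ over $k\neq l$ is at most $4\xi^2$. Theorem~\ref{th:stab} and \eqref{eq:par} give $\Theta\lesssim u\xi^2\le C\xi^{\alpha_B}$.
\end{proof}

We now include the sampling of agents. Consider $K$ agents with global risk $P(w)=\frac1K\sum_kD_kQ(w;\cdot)$, and let $w^o$ minimize $P$ over a closed convex set $\mathcal W$. At iteration $t$, the server draws a cohort $\mathcal L_t$ of $L\ge2$ agents uniformly without replacement and announces fresh seeds. Each agent takes one local step, and the server averages and projects:
\[
\bm w_t=\Pi_{\mathcal W}\Big[\bm w_{t-1}-\frac\mu L\sum_{k\in\mathcal L_t}X_k\nabla_wQ(\bm w_{t-1};\cdot)\Big],\qquad w_0\in\mathcal W .
\]

\begin{theorem}[\textbf{Mean-square error with one local step}]\label{th:mse}
Suppose that $P$ is $\nu$-strongly convex with $\delta$-Lipschitz gradient, that $\nabla_wQ(w;\cdot)/G$ satisfies Assumption~\ref{as:g} for every $w\in\mathcal W$, and that the $K$ datasets satisfy Assumption~\ref{as:D}. For $0<\mu\le1/\delta$, and with a larger constant $C$ in $\sigma^2$,
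\[
\E\|\bm w_t-w^o\|^2\le(1-\mu\nu)^t\|w_0-w^o\|^2+\mu G^2\sigma^2/\nu .
\]
\end{theorem}

\begin{proof}
Given $\bm w_{t-1}$, the gradient estimate is unbiased. The choice of the cohort contributes variance at most $G^2\xi^2/L$, because $\|(D_k-\bar D)g\|\le W_2(D_k,\bar D)$ under Assumption~\ref{as:g}. The choice of the data contributes at most $G^2$ times the expectation of \eqref{eq:wrap}. The expected pairwise value of $W_2^2$ in the cohort is at most $4\xi^2$, so Theorem~\ref{th:stab} bounds the total variance by $G^2\sigma^2$.

The map $w\mapsto w-\mu\nabla P(w)$ is a $(1-\mu\nu)$-contraction, the projection is nonexpansive, and their composition fixes $w^o$. Hence
\[
\E\|\bm w_t-w^o\|^2\le(1-\mu\nu)\,\E\|\bm w_{t-1}-w^o\|^2+\mu^2G^2\sigma^2 .
\]
Iterating gives the claim.
\end{proof}

The bound in \cite{rizk} contains the variability of the data within each agent. For $L\ge\xi^{-(d+2)}$, that term is replaced here by a power of the distance between the agents' datasets.

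\section{Coordinated Sampling: Optimality}

\subsection{Optimal Exponent}

The obstruction is easiest to see for $B=1$. Rotate two data points about their midpoint. After half a turn the dataset is the same, but the points have been exchanged. For a fixed seed, the sampler must on the way either jump from one point to the other or let its weight approach zero. For general $B$ we nest $B$ such rotations.

\begin{theorem}[\textbf{Lower bound for all sampling schemes}]\label{th:low}
Let $d\ge2$ and $0<\xi\le\xi_0$. There are a dimension $M$ and a map $g$ satisfying Assumption~\ref{as:g}, depending only on $d$, $B$ and $\xi$, with the following property. For every $L$ and every sampling scheme, even one designed for this $g$, there are datasets of $2^B$ points each that satisfy Assumption~\ref{as:D} and give
\[
\E\|\bm s\|^2\ge c\,\xi^{\alpha_B}/L .
\]
\end{theorem}

\begin{proof}
\emph{The datasets.} Let $\kappa\le1/20$ be a small constant, chosen below. Define $\chi$ and radii $\tau_j$ by
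\begin{equation}\label{eq:radii}
\chi=\big(\kappa^{B+1}/\xi\big)^{2/(2^{B+1}-1)},\qquad\tau_0=1,\qquad\tau_j=\kappa\,\chi^{-2^{j-2}}\tau_{j-1}.
\end{equation}
Then $\tau_{B+1}=\xi$, and $\chi\ge1$ if $\xi_0$ is small.

For $1\le i\le B$, let $n_i=\lceil\pi\tau_i/\xi\rceil\le4\tau_i/\xi$, and let $\theta_i$ range over the $2n_i$ multiples of $\pi/n_i$ modulo $2\pi$. Work in a coordinate plane through the center of the cube, with the center as origin. Put
\[
x(\theta)=\sum_{i=1}^B\tau_i(\cos\theta_i,\sin\theta_i),
\]
and let $D_\theta$ be uniform on the points $x(\theta+\pi\varepsilon)$, $\varepsilon\in\{0,1\}^B$. Adding $\pi$ to an angle leaves $D_\theta$ unchanged. Advancing an angle by one grid step moves every point by at most $\xi$. We write $\partial_i$ for the difference across such a step in $\theta_i$, and $\langle\cdot\rangle$ for the average over $\theta$.

For $0\le j\le B$, the \emph{$j$th cluster} of $\theta$ consists of the points with $\varepsilon_1=\dots=\varepsilon_j=0$. For $j\ge1$, these points are within $\tau_j/19$ of $\sum_{i\le j}\tau_i(\cos\theta_i,\sin\theta_i)$. All other points of $D_\theta$ are at distance at least $1.8\tau_j$ from that center.

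\emph{The gradient map.} For each $1\le j\le B$ and each point $v$ of a planar grid of spacing $\tau_j/20$ in the square, take the function
\[
x\mapsto\min\{\tau_j,\ (3\tau_j/2-\|x-v\|)_+\}.
\]
Let the coordinates of $g$ be all these functions and the constant $1$, divided by a constant. At most $C$ of them are nonzero at any point, so Assumption~\ref{as:g} can be met with a divisor independent of $\xi$ and $\kappa$. For every $\theta$ and $0\le j\le B$, one of the functions equals $\tau_j$ on the $j$th cluster and $0$ on the other points, both before and after any single step.

\emph{Reduction to one sampler.} Let $\mathcal V$ be the worst-case variance of the scheme for this $g$. Let $D,D'$ be two of the datasets, one step apart. Give each agent $D$ or $D'$ by an independent fair coin. Assumption~\ref{as:D} holds with $\bar D=D$. Given the seed, the agents' errors are independent, so
\[
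\mathcal V\ge\frac1{4L^2}\sum_{k=1}^L\E\big\|\big(X_k(D,\omega)-X_k(D',\omega)\big)g-(D-D')g\big\|^2 .
\]
Let $X$ be the rule $X_k$ with a uniformly random $k$, which we absorb into the seed. Since $\|(D-D')g\|\le\xi$, unbiasedness gives $\E\|X(D,\omega)g-X(D',\omega)g\|^2\le4L\mathcal V+\xi^2$.

Let $F_j(\theta)$ be the weight that $X(D_\theta,\omega)$ puts on the $j$th cluster of $\theta$. We obtain
\begin{equation}\label{eq:energy}
\E\sum_{i=1}^B\sum_{j=0}^B\tau_j^2\langle(\partial_iF_j)^2\rangle\le C(L\mathcal V+\xi^2).
\end{equation}
We will show that, for every seed,
\begin{equation}\label{eq:claim}
\max_{i,j}\ \tau_j^2\langle(\partial_iF_j)^2\rangle\ge\chi\,\xi^2\langle F_0\rangle^2 .
\end{equation}
As $\E\langle F_0\rangle=1$, inequalities \eqref{eq:energy} and \eqref{eq:claim} and Jensen's inequality give $L\mathcal V\ge(\chi/C-1)\xi^2$. For small $\xi_0$ this is at least $c\,\xi^{\alpha_B}$, which proves the theorem.

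\emph{Proof of \eqref{eq:claim}.} Suppose it fails for some seed. After rescaling the weights,
\begin{equation}\label{eq:small}
\langle F_0\rangle=1,\qquad\langle(\partial_iF_j)^2\rangle\le\chi\xi^2/\tau_j^2\quad\text{for all }i,j.
\end{equation}
Put $G_j=F_{j-1}-F_j$ and $t_j=8^{-j}/2$, and let
\[
A_j=\{\theta:\ |G_1|,\dots,|G_j|,|F_j|\text{ are all at least }t_j\}.
\]
These $j+1$ numbers are the weights of disjoint sets of points. The sampler uses at most $B$ points, so $A_B$ is empty. We reach a contradiction by showing that $A_j$ has density at least
\[
f_j=c_j\chi^{1-2^j},\qquad 0\le j\le B.
\]
In this induction, $c_j\in(0,1)$ and all other constants are independent of $\kappa$ and $\xi$.

For $j=0$, changing one angle at a time gives
\[
\langle|F_0-1|\rangle\le\sum_i2n_i\langle|\partial_iF_0|\rangle\le C\tau_1\sqrt\chi=C\kappa .
\]
For small $\kappa$ we can thus take $c_0=1/2$.

Now let $j\ge1$, $t=t_{j-1}$ and $\Phi=F_j-G_j=2F_j-F_{j-1}$. A \emph{circle} is a set of $2n_j$ values of $\theta$ on which only $\theta_j$ varies. At least a fraction $f_{j-1}$ of the circles meet $A_{j-1}$. We discard three kinds of circles, and bound their fractions using \eqref{eq:small}, \eqref{eq:radii} and Markov's inequality.
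\begin{enumerate}
\item Circles on which some $F_l$ with $l<j$ oscillates by more than $t/4$. The squared oscillation is at most $2n_j\sum(\partial_jF_l)^2$, summed over the circle. Their fraction is at most
\[
C\chi(\tau_j/\tau_{j-1})^2=C\kappa^2\chi^{1-2^{j-1}} .
\]
\item Circles containing a step with $|\partial_j\Phi|>t/8$. Their fraction is at most
\[
Cn_j\langle(\partial_j\Phi)^2\rangle\le C\chi\xi/\tau_j\le C\chi\tau_{j+1}/\tau_j=C\kappa\chi^{1-2^{j-1}} .
\]
\item Circles whose energy $2n_j\sum(\partial_j\Phi)^2$ exceeds $C'\chi/f_{j-1}$. The mean energy is at most $C\chi$, so for a suitable $C'$ their fraction is at most $f_{j-1}/4$.
\end{enumerate}
Choose $\kappa$ so that, for all $j\le B$, the first two fractions total at most $f_{j-1}/4$. Then a fraction at least $f_{j-1}/2$ of the circles meet $A_{j-1}$ and are not discarded.

Everywhere on such a circle, $|F_{j-1}|\ge3t/4$ and $|G_l|\ge t/2$ for $l<j$. Since $F_j$ and $G_j$ equal $(F_{j-1}\pm\Phi)/2$, every point of the circle with $|\Phi|\le t/2$ belongs to $A_j$.

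Half a turn of $\theta_j$ preserves the dataset and exchanges $F_j$ with $G_j$. It therefore reverses the sign of $\Phi$, and some point of the circle has $|\Phi|\le t/8$. If $|\Phi|\le t/2$ throughout, the whole circle lies in $A_j$. Otherwise, starting from that point, there are $N$ consecutive points with $|\Phi|\le t/2$, followed by one with $|\Phi|>t/2$. By Cauchy--Schwarz, $(3t/8)^2\le N\sum(\partial_j\Phi)^2$. The energy bound then gives $N/(2n_j)\ge cf_{j-1}/\chi$.

In either case, a fraction at least $cf_{j-1}/\chi$ of the circle lies in $A_j$. So $A_j$ has density at least $cf_{j-1}^2/(2\chi)$, which has the form $c_j\chi^{1-2^j}$. This completes the induction and the proof.
\end{proof}

Theorems~\ref{th:up} and~\ref{th:low} together give \eqref{eq:main}.

\subsection{Benchmarks and Practical Problems}\label{sec:practical}

\emph{Independent sampling.} Give all agents the same $2B$ points, placed on a segment at spacing $1/(2B)$. Using disjoint bumps, let $g$ map them to orthogonal vectors of length $1/(4B)$. Suppose an agent uses point $x$ with probability $\pi_x$. By \eqref{eq:unb}, its weight has second moment at least $1/(4B^2\pi_x)$. Since $\sum_x\pi_x\le B$, the variances of the weights sum to at least $1/(2B)$. Independent agents therefore have $\E\|\bm s\|^2\ge1/(32B^3L)$, even if they know $g$. No choice of inclusion probabilities can replace coordination.

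\emph{A public reference.} Inequality \eqref{eq:wrap} holds for any nonnegative unbiased local sampler with at most $B$ points and mass at most $\bar W$. If $\bar D$ is public, let the seed contain a point drawn from $\bar D$, and let each agent move it to its own data by an optimal coupling. Then $\bar W=1$ and $\Theta\le4\xi^2$, already for $B=1$. When $d=1$, the quantile coupling gives the same bound without any reference. The hypothesis $d\ge2$ in Theorem~\ref{th:low} is thus necessary.

\emph{Limitations.} The scheme needs the bound $\xi$, and the correction \eqref{eq:b} can produce negative weights. We have not optimized the logarithmic factors or the dependence on $d$ and $B$. The cohort size at which the bounds in \eqref{eq:main} meet grows exponentially with $d$. Some cost of this kind is to be expected, since it already appears in the randomized integration of Lipschitz functions \cite{bakhvalov}. We do not claim that the term $L^{-2/(d+2)}$ is optimal, so the minimax variance for smaller cohorts remains open.

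\section{Conclusion}

We optimized the sampling of data in federated learning over probabilities, weights and the dependence between agents, allowing only a shared seed. For bounded Lipschitz gradients, fixed data dimension $d\ge2$, fixed mini-batch size $B$ and large cohorts, the minimax variance is $\xi^{\alpha_B}/L$ up to logarithmic factors, with $\alpha_B=2-2/(2^{B+1}-1)$. Independent sampling misses this rate by a factor that grows without bound as the agents become more alike. The remaining distance to the rate $\xi^2/L$, which a public reference distribution permits, is forced by rotations that permute the data points.

\end{document}
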